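# Augmentation Is Weaker than Optimization for General Integer Programs: A Conditional Oracle Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neighborhood function is *exact* if all of its local optima are global optima. For linear 0–1 problems, an augmentation oracle (one that searches an exact neighborhood for every linear objective) is known to give a polynomial time optimization algorithm. This paper shows that, in the oracle model and under a lattice assumption, the same statement is false for general integer variables. The solutions are all the integer points of an integral polytope. The algorithm receives a starting solution, an augmentation oracle, and a separation oracle that accepts integer points, but no description of the polytope. If the short integer solution problem with subexponential modulus is hard for polynomial size circuits, then no such algorithm runs in polynomial time. If it is hard for quasi-polynomial size circuits, then instances of size $s$ require time $s^{\Omega(\log s)}$. The same conditional bounds hold for convex integer minimization with first-order information at integer points.

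**Key words:** Computational complexity, Local search algorithms, Exact neighborhood functions, Integer programming, Lattice problems

## 1. Introduction

A local search algorithm repeatedly replaces a solution by a better neighbor. Armstrong and Jacobson (2006) judge a neighborhood function by its number of *L-locals*, the local optima that are not global optima. The best possible case is an *exact* neighborhood function, which has none. Problems with an exact neighborhood function that can be searched in polynomial time form the class PGS (Jacobson and Solow, 1993). Armstrong and Jacobson raise the question of whether every problem in PGS can be solved in polynomial time.

For arbitrary objective functions, this question contains the complexity of the class PLS (Johnson et al., 1988). Indeed, giving all local optima of a PLS problem the same best value produces a problem in PGS. The evidence for a positive answer comes from linear objective functions. Grötschel and Lovász (1995) and Schulz et al. (1995) prove that a linear function can be maximized over any set of 0–1 vectors in polynomial time, given a starting solution and an *augmentation oracle*, which improves any non-optimal solution for any linear objective. Their algorithms need no description of the feasible set.

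For integer variables bounded by $U$, the same scaling method takes time polynomial in $U$ rather than in $\log U$ (Onn, 2007; see also Del Pia and Michini, 2022). Schulz and Weismantel (2002) obtain a bound polynomial in $\log U$ for programs in standard form, but they need a stronger, *directed* augmentation oracle. Hemmecke et al. (2011) use greedy steps from a Graver basis. These results leave open whether ordinary augmentation is enough.

This paper gives a conditional negative answer in the oracle model. Let the solutions be all the integer points of an integral polytope, and give the algorithm a starting solution and an augmentation oracle. Give it also a separation oracle, which tests an integer point and returns a violated inequality if the point is infeasible. Theorem 2 shows that no polynomial time algorithm exists, provided that the short integer solution problem (SIS) with subexponential modulus is hard for polynomial size circuits. Quasi-polynomial hardness of SIS gives the lower bound $s^{\Omega(\log s)}$ for instances of size $s$. The hard instances have one neighborhood function that is exact for all linear objectives simultaneously.

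The theorem concerns algorithms that reach the polytope only through these oracles. It does not cover programs whose constraints are listed in the input, and it does not separate PGS from P. The restriction of separation to integer points is necessary, since separation at all rational points would allow the ellipsoid method to solve the problem.

One hard lattice does not suffice for the proof, because an augmentation oracle can be forced to give away hidden solutions. The construction therefore places a very large number of independent lattice problems, called *locks*, into few dimensions with short coordinates. Each oracle call advances the algorithm by only a bounded number of steps through a long sequence of locks. Any integer point further ahead solves a lattice problem on which the oracles have given no help.

Earlier lower bounds for augmentation concern particular scaling methods on 0–1 polytopes and are polynomial (Le Bodic et al., 2018; Deza et al., 2022). Hubáček and Yogev (2017) prove cryptographic lower bounds for local search with general objective functions. Del Pia (2026) derives the hardness of a class of explicitly given integer programs from lattice problems, in a setting without an augmentation oracle. Separation oracles restricted to integer points are used by Ari and Hildebrand (2026). The idea of an oracle that reveals a convex object one piece at a time goes back to Nemirovski and Yudin (1983). No superpolynomial lower bound for augmentation over the integer points of a polytope appears to have been published.

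The paper is organized as follows: Section 2 defines the model and the lattice assumption. Section 3 introduces locks. Section 4 constructs the polytopes. Section 5 defines their oracles and proves the lower bounds. Section 6 lists open questions.

## 2. Definitions and Background

An *instance* consists of an integral polytope $P\subseteq[-U,U]^D$, an objective $c\in\mathbb Z^D$, and a solution $x_0\in P\cap\mathbb Z^D$. The goal is to maximize $c\cdot x$ over $P\cap\mathbb Z^D$. The *size* of the instance is $s=D+\log U+\log(1+\|c\|_\infty)$, where logarithms have base two. An algorithm receives $D,U,c,x_0$ and may call two oracles.

**Separation:** Given $x\in\mathbb Z^D$, confirm that $x\in P$, or return an inequality that is valid for $P$ and violated by $x$.

**Augmentation:** Given $x\in P\cap\mathbb Z^D$ and any $c'\in\mathbb Q^D$, return $x'\in P\cap\mathbb Z^D$ with $c'\cdot x'>c'\cdot x$, or confirm that none exists.

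Answers have length polynomial in $s$ and in the length of the query. Algorithms may be randomized and non-uniform. An algorithm *solves* the problem if, for every instance and all correct oracles, it returns an optimal solution with probability at least $1/2$.

The lattice problem is due to Ajtai (1996).

**DEFINITION 1.** Fix constants $0<\alpha<\beta<1$, and let $q$ be the least prime that is at least $2^{n^\beta}$. Given a uniformly random $A\in\mathbb Z_q^{n\times 2n}$, the problem SIS asks for $x\in\mathbb Z^{2n}$ with
$$Ax\equiv0\pmod q,\qquad 0<\|x\|_1\le q/n^\alpha .$$
SIS is *$T$-hard* if no family of circuits of size $T(n)^{O(1)}$ finds such an $x$ with probability $T(n)^{-O(1)}$ for all large $n$.

Hardness for any one pair $\alpha,\beta$ suffices below. Allowing more columns, or using the Euclidean norm, only makes the problem easier. Hence the assumption is implied by the usual forms of SIS with subexponential modulus. Block reduction solves the problem in time $\exp(n^{1-\beta+o(1)})$ (Schnorr, 1987), and no quasi-polynomial algorithm is known. Micciancio and Peikert (2013) discuss the relation between SIS and worst-case lattice problems, which is not used here.

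The proofs use two published results.

(1) If $\mathcal L\subset\mathbb R^N$ is a full-rank lattice and every nonzero vector of its dual has Euclidean length at least $Y$, then every point of $\mathbb R^N$ is within distance $N/Y$ of $\mathcal L$ (Banaszczyk, 1993).

(2) For rational polyhedra with a known bound on the encoding length of their vertices or facets, separation and linear optimization are polynomial time equivalent. An optimal vertex can be found when one exists (Grötschel et al., 1988, Chapter 6).

## 3. Fundamental Results Regarding Locks

Throughout the rest of the paper, $n$ is sufficiently large and
$$N=4n\lceil n^\alpha\rceil,\qquad B=\lfloor n^{(\beta-\alpha)/3}\rfloor .$$
The unit vectors of $\mathbb R^N$ are $e_1,\dots,e_N$.

**DEFINITION 2.** A *lock* is a matrix $G\in\mathbb Z_q^{N\times n}$. Let $\mathcal L$ be the lattice of vectors $x/q$ such that $x\in\mathbb Z^N$ is congruent modulo $q$ to a vector in the column space of $G$. Let $\Lambda$ consist of those $x/q\in\mathcal L$ for which $\sum_i x_i$ is odd. A vector $\rho\in\Lambda$ *opens* the lock if $\|\rho\|_1\le1$ and $\rho\notin\{\pm e_1,\dots,\pm e_N\}$. The lock is *fine* if every point of $\mathbb R^N$ is within $\ell_\infty$-distance $2^{-B^2}$ of $\Lambda$.

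Since $q$ is odd, $\Lambda$ contains every odd multiple of every $\pm e_i$, and it does not contain $0$. The set $\Lambda-e_1$ is a lattice containing $2\mathcal L$, and hence $2\mathbb Z^N$. Let the columns of $H$ be its basis in Hermite normal form. Then $\Lambda=e_1+H\mathbb Z^N$, the entries of $H$ lie in $[0,2]$, and $qH$ is integral. The matrix $H$ is computable from $G$ in polynomial time.

Propositions 1 and 2 show that random locks are fine and are hard to open.

**PROPOSITION 1.** *A uniformly random lock is fine with probability at least $1/2$.*

*Proof.* The dual of $\mathcal L$ is $\{\xi\in\mathbb Z^N:G^{\mathsf T}\xi\equiv0 \pmod q\}$. Let $Y=q^{n/N}/6$. Each nonzero integer vector with $\|\xi\|_\infty\le Y$ belongs to the dual with probability $q^{-n}$. There are at most $(3Y)^N=2^{-N}q^n$ such vectors, so with probability at least $1/2$ none belongs to it. In that case, Banaszczyk's theorem places every point within distance $2N/Y$ of $e_1+2\mathcal L\subseteq\Lambda$. Since $\log q^{n/N}\ge B^3/8$, this distance is at most $2^{-B^2}$. □

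**PROPOSITION 2.** *If a circuit of size $Z$ opens a uniformly random lock with probability $p$, then a circuit of size $Z+n^{O(1)}$ solves SIS with probability at least $p/2-2q^{-n}$.*

*Proof.* Given $A$ of rank $n$, let the columns of $G'$ be a uniformly random basis of its kernel. Place the rows of $G'$ in a uniformly random set $I$ of $2n$ rows of $G$, and fill the other rows uniformly. A random $n\times2n$ matrix has rank less than $n$ with probability at most $q^{-n}$. Therefore $(G,I)$ is within statistical distance $2q^{-n}$ of a uniform lock paired with an independent uniform set.

Suppose that $x/q$ opens $G$. Then $x\not\equiv0\pmod q$, so $x$ is congruent to $G$ times a nonzero vector. Since $G'$ has full column rank, the subvector $x_I$ is nonzero and satisfies $Ax_I\equiv0$. When $I$ is independent of $x$, the expectation of $\|x_I\|_1$ is at most $2nq/N\le q/(2n^\alpha)$. By Markov's inequality, $\|x_I\|_1\le q/n^\alpha$ with probability at least $1/2$. The random choices can be fixed by averaging. □

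## 4. Polytopes Built from Locks

The construction is first described informally. Scaled copies of one polytope are stacked, with smaller copies placed higher. As the objective turns toward the vertical, the optimum climbs the stack one copy at a time. Certain copies, called *gates*, have exactly the size of a lock. Their vertices correspond to the vectors $\pm e_i$, and all higher copies correspond to vectors that open the lock.

One stack has $B$ gates. To multiply this number, every copy carries a complete stack of the next lower level as a Minkowski summand. A gate can be passed only when its lower stack has been climbed. The lower locks change from copy to copy, so work done on one copy is useless a few copies higher.

**Parameters.** Fix an integer $d$ with $2\le d\le\log B$, the number of levels. Let
$$M=B^d,\qquad J=BM,\qquad \delta_k=(J+1)^{k-d-1},\qquad \varepsilon=\delta_1/2^{d+2},\qquad L=(2M+1)^{B+1},$$
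$$m=2NB\,2^d(2^d-1),\qquad \theta=200\,qmL^2/\varepsilon,\qquad \mu_k=\theta^{9k},\qquad \omega_k=\theta\mu_k .$$
The integer $\theta$ is an even multiple of $L$. Since $\log(mL/\varepsilon)=O(B\log^2B)$,
$$32mL\le\varepsilon\,2^{B^2}. \tag{1}$$

**Coordinates.** Take a complete binary tree whose leaves have level $1$ and whose root has level $d$. The children of a node $u$ are $u0$ and $u1$. Each node $u$ owns one *gadget* $(u,b,\sigma)$ for every $b\in\{0,\dots,B-1\}$ and $\sigma\in\{0,1\}^d$. Each gadget owns two vectors of coordinates $v,z\in\mathbb R^N$. Together these coordinates form a vector $w\in\mathbb R^m$. One further coordinate $y$ is the *height*.

The *grid* consists of the points $(w,y)$ whose coordinates at level $k$ are multiples of $\omega_k$, and whose height is a multiple of $\delta_1/(\theta^7\mu_d)$. Rescaling the coordinates turns the grid into $\mathbb Z^{m+1}$. The unscaled coordinates are used below.

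Let $C_u$ be the set of vectors, supported on the coordinates of $u$, in which each part $v$ and each part $z$ is one of the vectors $\pm e_i$. Let $a_u\in C_u$ have all of these parts equal to $e_1$. Define $X_u=C_u$ at a leaf, and otherwise
$$X_u=C_u\cup(a_u+2X_{u0})\cup(-a_u+2X_{u1}).$$
A vector of $X_u$ *enters* a proper descendant of $u$ if it is nonzero on the coordinates of that descendant. For $c\in\mathbb R^m$, let
$$\gamma_u=\max_{x\in X_u}c\cdot x,\qquad \Gamma_k=\sum_{u\text{ of level }k}\gamma_u .$$
The numbers $c\cdot a_u+2\gamma_{u0}$ and $-c\cdot a_u+2\gamma_{u1}$ are at most $\gamma_u$, and their average is $\gamma_{u0}+\gamma_{u1}$. Also, $\gamma_u\ge|c_i|$ for every coordinate $i$ of $u$. Hence
$$0\le\Gamma_1\le\dots\le\Gamma_d,\qquad \|c\|_\infty\le\Gamma_d. \tag{2}$$

Proposition 3 shows that a gap in this chain leaves one node untouched by all nearly optimal vectors above it.

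**PROPOSITION 3.** *Suppose that $\Gamma_k-\Gamma_{k-1}\ge\delta_1/2$. Then there is a node $u^*$ of level $k-1$ such that, for each proper ancestor $u'$ of $u^*$, every $x\in X_{u'}$ that enters $u^*$ satisfies $c\cdot x\le\gamma_{u'}-2\varepsilon$.*

*Proof.* Some node $u$ of level $k$ has $\gamma_u-\gamma_{u0}-\gamma_{u1}\ge\delta_1/2^{d+1}=2\varepsilon$. One of the two numbers $c\cdot a_u+2\gamma_{u0}$ and $-c\cdot a_u+2\gamma_{u1}$ is therefore at most $\gamma_u-2\varepsilon$. Let $u^*$ be the corresponding child.

A vector of $X_{u'}$ that enters $u^*$ has the form $x'+2^ix''$, where $i\ge0$, $x''\in X_u$, and $x''$ enters $u^*$. Replacing $x''$ by a maximizer over $X_u$ gives another vector of $X_{u'}$ and gains at least $2\varepsilon$. □

**Indices.** An *index* is a vector $j\in\{0,\dots,J\}^d$. Write $j_k=b_kM+p_k$ with $0\le p_k<M$. The number $b_k$ is the *phase* at level $k$, and $j_k$ is a *gate* if $p_k=M-1$. Define scales by
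$$\lambda_{k,b}=(2M+1)^{B-b}\mu_k,\qquad R_k(bM+p)=\bigl(2(M-p)-1\bigr)\lambda_{k,b}.$$
The numbers $R_k(0)>\dots>R_k(J)$ are positive multiples of $\mu_k$ and are at most $L\mu_k$. Define thresholds and heights by
$$r_k(i)=2-\sum_{l>k}\bigl((b_l+1)M-1\bigr)\delta_l-i\delta_k,\qquad h_k(i)=-\sum_{i'=i+1}^{J}\bigl(R_k(i'-1)-R_k(i')\bigr)r_k(i').$$
These depend on $j$ only through the phases above level $k$. The thresholds lie in $(0,2]$. For $k>1$ and $b_k<B$, the thresholds of level $k-1$ fit between the two thresholds of the gate:
$$r_{k-1}(0)=r_k\bigl((b_k+1)M-1\bigr),\qquad r_{k-1}(J)=r_k\bigl((b_k+1)M\bigr)+\delta_{k-1}. \tag{3}$$

**Locks and keys.** The index $j$ gives a gadget $(u,b,\sigma)$ of level $k$ the *label*
$$\Bigl(k,\ b,\ \sigma,\ \bigl(b_l,\lfloor(p_l+\sigma_l)/2\rfloor\bigr)_{l>k}\Bigr).$$
There are at most $(J+1)^d$ labels. Choose a fine lock for each label. These choices determine the instance.

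Consider one gadget and its lock $(\Lambda,H)$. Abbreviate $\lambda=\lambda_{k,b}$, $\omega=\omega_k$, $\mu=\mu_k$ and $R=R_k(j_k)$. The *residual* of $(v,z)$ is the affine function
$$e_1+z/\lambda-Hv/\omega .$$
Since $\omega/\lambda$ is an even integer, the residual of every grid point belongs to $\Lambda$.

For $x^v,x^z\in\{\pm e_1,\dots,\pm e_N\}$, define a *target* $\rho\in\Lambda$ as follows.

(1) If $b\ge b_k$, then $R/\lambda$ is an odd integer, and $\rho=(R/\lambda)x^z$. At the gate of phase $b$, this gives $\rho=x^z$.

(2) If $b<b_k$, then $R/\lambda\le(2M-1)/(2M+1)$. Let $\rho$ be the lexicographically first point of $\Lambda$ nearest to $(R/\lambda)x^z$ in the $\ell_\infty$ norm. Fineness and (1) give $\|\rho\|_1<1$.

The list of all targets of the second kind is the *key* of the lock. It has at most $2NJ$ entries. When $b<b_k$, the index $j$ is said to *use the key* of this label. Targets of the first kind need no key.

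The *dome* of $(x^v,x^z)$ is the set of points $(v,z,y)$ with
$$v\in-\omega H^{-1}(\rho-e_1)+q\theta^2\mu\,\mathbb Z^N,\qquad \|v\|_\infty\le3\theta^7\mu,$$
$$z=\lambda(\rho-e_1)+(\lambda/\omega)Hv,\qquad y=-\frac{\|v-Rx^v\|_2^2}{\theta^7\mu}.$$
Every such point has residual $\rho$. It is a grid point, because $v\in\omega\mathbb Z^N$ and $z\in(\lambda/\mu)\,\omega\,(qH)\mathbb Z^N$.

Proposition 4 shows that, up to a term common to all choices, a dome behaves like the single point $R(x^v,x^z)$. This is what allows many different locks to share the same coordinates.

**PROPOSITION 4.** *Let $\|(c_v,c_z)\|_\infty\le4$. The maximum of $c_v\cdot v+c_z\cdot z+y$ over the dome differs from*
$$g+R(c_v\cdot x^v+c_z\cdot x^z)$$
*by at most $\varepsilon\mu N/(4m)$, where $g$ does not depend on $j_k$, $x^v$ or $x^z$.*

*Proof.* Let $\tilde c=c_v+(\lambda/\omega)H^{\mathsf T}c_z$, so that $\|\tilde c-c_v\|_\infty\le8NL/\theta\le1$. Let $v^*=Rx^v+\theta^7\mu\tilde c/2$ and $g=\theta^7\mu\|\tilde c\|_2^2/4-\lambda c_z\cdot e_1$. On the dome, the objective equals
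$$g+R\,\tilde c\cdot x^v+\lambda c_z\cdot\rho-\frac{\|v-v^*\|_2^2}{\theta^7\mu}.$$
The dome contains a point with $\|v-v^*\|_\infty\le\theta^3\mu/2$, so the last term costs at most $N\mu/(4\theta)$ at the maximum. Replacing $\tilde c$ by $c_v$ in the second term changes it by at most $8NL^2\mu/\theta$. Replacing $\lambda\rho$ by $Rx^z$ changes the third term by at most $4NL\mu2^{-B^2}$. By (1) and the choice of $\theta$, these three errors total at most $\varepsilon\mu N/(4m)$. □

**The polytope.** Each index $j$ defines a finite set of grid points, called the *piece* $j$. Its elements, called *generators*, are obtained as follows. Choose $x_u\in X_u$ for every node $u$, and add up the following terms over all nodes $u$, where $k$ is the level of $u$:

(1) for each gadget of $u$, a point of the dome of $(x^v,x^z)$, the part of $x_u$ on that gadget;

(2) the vector $R_k(j_k)x_u$ with the coordinates of $u$ itself set to zero.

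Finally, add $\sum_k h_k(j_k)$ to the height.

The *level $k$ part* of a generator consists of $h_k(j_k)$ and the terms from the nodes of level $k$. It is chosen independently of the other parts, from a set that depends only on $j_k,\dots,j_d$.

A dome point has $\|v\|_\infty\le3\theta^7\mu_k$, $\|z\|_\infty\le\theta^7\mu_k$ and $|y|\le16N\theta^7\mu_k$. The terms of the second kind at level $k$ have total $\ell_1$ norm at most $mL^2\mu_k$, and $|h_k|\le2L\mu_k$. Hence the level $k$ part has $\ell_1$ norm at most $12m\theta^7\mu_k\le\theta^8\mu_k/8$. It follows that
$$\text{the parts of levels }1,\dots,k\text{ have total }\ell_1\text{ norm at most }\mu_{k+1}/(4\theta). \tag{4}$$

One more piece, the *floor*, has the generators $(\mu_{d+1}x,-3\mu_{d+1})$ for $x\in X_{\rm root}$. Let $Q$ be the convex hull of $\mu_{d+1}X_{\rm root}$. By (2), $Q$ contains the $\ell_1$ ball of radius $\mu_{d+1}$. By (4), all other generators lie above the convex hull of the floor.

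Let $P$ be the convex hull of all generators. Then
$$P=\{(w,y):w\in Q,\ -3\mu_{d+1}\le y\le F(w)\}$$
for a polyhedral concave function $F$. The instance is to maximize $y$ over the grid points of $P$, starting from a fixed generator of the floor. After rescaling, $P$ is integral, $m=O(n^2)$ and $\log U=O(n\log n)$. The size is therefore $O(n^2)$ for every $d$, and the input given to the algorithm does not depend on the locks.

**Optimal pieces.** Consider an objective $c\cdot w+y$. The *value* of a piece is the largest value of its generators. An index $j$ is *admissible at level $k$* if
$$\bigl(j_k=0\ \text{ or }\ \Gamma_k<r_k(j_k)+\varepsilon\bigr)\quad\text{and}\quad\bigl(j_k=J\ \text{ or }\ \Gamma_k>r_k(j_k+1)-\varepsilon\bigr).$$
Since $\delta_k>2\varepsilon$, any two admissible values of $j_k$, for the same higher phases, differ by at most one. For fixed $j_{k+1},\dots,j_d$, let $W_k(i)$ be the largest total value of the parts of levels $1,\dots,k$, over all indices with $j_k=i$.

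**PROPOSITION 5.** *Statements (a) and (b) hold when $\|c\|_\infty\le4$, and (c) holds for all $c$.*

*(a) Every maximizer of $W_k$ is admissible. If $i$ is not a maximizer, then $i-1$ or $i+1$ has a larger value. If $W_k(i+1)>W_k(i)$, then $\Gamma_k<r_k(i+1)+\varepsilon$.*

*(b) In a best generator of a piece other than the floor, $c\cdot x_u>\gamma_u-\varepsilon$ for every node $u$.*

*(c) If $\Gamma_d\le5/2$, then every other piece is better than the floor. If $\Gamma_d>5/2$, then every optimal piece is the floor or has $j_d=0$.*

*Proof.* There are $m/(2N)$ gadgets. By Proposition 4, for fixed vectors $x_u$, the best value of the level $k$ part is within $\varepsilon\mu_k/8$ of
$$g_k+h_k(j_k)+R_k(j_k)\sum_{u\text{ of level }k}c\cdot x_u,$$
where $g_k$ depends on neither $j_k$ nor the $x_u$. Since $R_k(j_k)\ge\mu_k$, this proves (b).

By (4), the lower levels contribute at most $\mu_k/\theta\le\varepsilon\mu_k/8$ in absolute value. Therefore $W_k(i+1)-W_k(i)$ is within $\varepsilon\mu_k/2$ of
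$$\bigl(R_k(i)-R_k(i+1)\bigr)\bigl(r_k(i+1)-\Gamma_k\bigr).$$
The difference is thus positive if $\Gamma_k\le r_k(i+1)-\varepsilon$, and negative if $\Gamma_k\ge r_k(i+1)+\varepsilon$. Hence every inadmissible value has a better neighbor, and every maximizer is admissible. An admissible value that is not a maximizer is adjacent to a maximizer. This proves (a).

The floor has value $\mu_{d+1}(\Gamma_d-3)$. By (2) and (4), every other generator has a value of magnitude at most $\max\{1,\Gamma_d\}\mu_{d+1}/(4\theta)$. This settles the case $\Gamma_d\le5/2$, and it shows that only the floor is optimal when $\Gamma_d\ge4$. When $5/2<\Gamma_d<4$, part (a) applies, and only $j_d=0$ is admissible. □

## 5. Exact Neighborhood Functions that Hide the Optimum

Progress through the polytope is measured by a rank. Define
$$\operatorname{rank}_0(j)=1,\qquad \operatorname{rank}_k(j)=b_kB^{k-1}+\min\{p_k,\operatorname{rank}_{k-1}(j)\}.$$
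By induction, $\operatorname{rank}_k(j)\le B^k$, with equality when $j_k=J$. The *rank* of piece $j$ is $\operatorname{rank}_d(j)$, and the floor has rank $0$. Let $P_t$ be the convex hull of the pieces of rank at most $t$. Let $F_t$ be its upper boundary function on $Q$.

Proposition 6 shows that pieces competing for the same objective have nearly the same rank.

**PROPOSITION 6.** *Fix $c\in\mathbb R^m$.*

*(a) Suppose that $j_k$ is a gate, $\Gamma_k<r_k(j_k+1)+\varepsilon$, and $j$ is admissible at all levels below $k$. Then $\operatorname{rank}_k(j)=(b_k+1)B^{k-1}$.*

*(b) If $j$ and $j'$ have the same phases above level $k$, and both are admissible at levels $1,\dots,k$, then $|\operatorname{rank}_k(j)-\operatorname{rank}_k(j')|\le1$.*

*Proof.* For (a), the case $k=1$ is immediate. For $k>1$, (2) and (3) give
$$\Gamma_{k-1}\le\Gamma_k<r_{k-1}(J)-\varepsilon .$$
Admissibility then forces $j_{k-1}=J$. Hence $\operatorname{rank}_{k-1}(j)=B^{k-1}\le p_k$, which proves (a).

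Part (b) follows by induction on $k$, the case $k=0$ being trivial. Admissibility gives $|j_k-j'_k|\le1$. If $b_k=b'_k$, then both arguments of the minimum differ by at most one. Otherwise, without loss of generality, $j_k$ is a gate and $j'_k=j_k+1$. The admissibility of $j'$ allows (a) to be applied to $j$, and both ranks equal $(b_k+1)B^{k-1}$. □

Proposition 7 shows that an improvement can always be found by raising the rank by at most one.

**PROPOSITION 7.** *If a linear function has the same maximum over $P_t$ and $P_{t+1}$, where $t\ge0$, then this is its maximum over $P$.*

*Proof.* If the coefficient of $y$ is not positive, then the floor is optimal. Hence let the function be $c\cdot w+y$. If $\Gamma_d>5/2$, then a piece of rank $0$ is optimal, by Proposition 5(c). So assume that $\Gamma_d\le5/2$. The piece $(0,\dots,0)$ has rank $0$, so a best piece of $P_t$ is a piece $j$ other than the floor. It suffices to show that, if $j$ is not optimal, then some better piece $j'$ has rank at most one larger.

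Let $k$ be least such that changing $j_1,\dots,j_k$ can increase the value. Then $j_1,\dots,j_{k-1}$ are best for the given $j_k,\dots,j_d$, and $j_k$ does not maximize $W_k$. By Proposition 5(a), there is a better piece $j'$ that agrees with $j$ above level $k$, has $|j'_k-j_k|=1$, and has best lower entries. Both $j$ and $j'$ are admissible below level $k$. There are three cases.

(1) If $b'_k=b_k$, then Proposition 6(b) at level $k-1$ gives $\operatorname{rank}_k(j')\le\operatorname{rank}_k(j)+1$.

(2) If $b'_k=b_k-1$, then $\operatorname{rank}_k(j')\le b_kB^{k-1}=\operatorname{rank}_k(j)$.

(3) If $b'_k=b_k+1$, then $j_k$ is a gate, and $\Gamma_k<r_k(j_k+1)+\varepsilon$ by Proposition 5(a). Proposition 6(a) gives $\operatorname{rank}_k(j')=\operatorname{rank}_k(j)$.

With the higher entries fixed, $\operatorname{rank}_d$ is a nondecreasing, 1-Lipschitz function of $\operatorname{rank}_k$. This completes the proof. □

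Proposition 8 is the central step. It shows that any grid point lying under a face of high rank opens a lock of high rank.

**PROPOSITION 8.** *Let $t\ge1$, and let $w\in Q$ have grid coordinates and satisfy $F(w)>F_t(w)$. Then there are a label and a gadget such that the residual of $w$ on that gadget opens the lock of that label, and every piece that uses the key of that label has rank at least $t-1$.*

*Proof.* Choose $c$ such that $(w,F(w))$ maximizes the objective with coefficients $(c,1)$ over $P$. Write this point as a convex combination of generators with positive weights. All of these generators are optimal. For each one, fix a piece containing it and the choices that produce it.

One of these pieces, say $j$, has rank at least $t+1$. By Proposition 5(c), $\Gamma_d\le5/2$ and the floor does not occur. Let $\mathcal J$ be the set of indices that occur. By Proposition 5, each of them is admissible at every level, and every chosen vector $x_u$ satisfies $c\cdot x_u>\gamma_u-\varepsilon$.

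Call level $k$ *good* if both of the following hold:

(1) all indices in $\mathcal J$ have the same phases above level $k$;

(2) some node $u$ of level $k$ is entered by none of the vectors chosen at its ancestors, in any of the generators.

Level $d$ is good.

Let $k$ be a good level, with node $u$. For each $l\ge k$, the entry at level $l$ takes at most two consecutive values on $\mathcal J$. For $l>k$, let $\sigma_l$ be the parity of the smaller value of $p_l$, and let the other entries of $\sigma$ be zero. Then, for each $b$, all indices in $\mathcal J$ give the gadget $(u,b,\sigma)$ the same label, denoted by $\ell(k,b)$.

Only dome points contribute to the coordinates of $u$. Therefore the residual $\rho(k,b)$ of $w$ on this gadget is a convex combination of the targets of the generators. It belongs to $\Lambda$, because $w$ has grid coordinates.

It suffices to find a good level $k$ and a number $b$ such that
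$$\rho(k,b)\text{ opens the lock of }\ell(k,b),\qquad \operatorname{rank}_k(j)\le(b+1)B^{k-1}+1. \tag{5}$$
To see this, let $j'$ be any index that uses the key of $\ell(k,b)$. Then
$$\operatorname{rank}_k(j')\ge(b+1)B^{k-1}\ge\operatorname{rank}_k(j)-1 .$$
For $l>k$, the label also gives $b'_l=b_l$ and $|p'_l-p_l|\le1$. The recursion then yields $\operatorname{rank}_d(j')\ge\operatorname{rank}_d(j)-1\ge t-1$.

Suppose that (5) never holds. The following claim will be proved for every good level $k$.

*Claim.* All indices in $\mathcal J$ have the same phase $b_k$. Moreover, if $k>1$ and $\operatorname{rank}_k(j)>b_kB^{k-1}$, then level $k-1$ is good.

Let $i$ be the least value of the level $k$ entry on $\mathcal J$.

First suppose that $i$ is the gate of phase $b$. Each target for $\ell(k,b)$ is either some $\pm e_{i'}$, at the gate, or has $\ell_1$ norm less than one, in the next phase. Also $\operatorname{rank}_k(j)\le(b+1)B^{k-1}$. Since (5) fails, $\rho(k,b)$ is a vertex of the $\ell_1$ unit ball, so all of the targets equal this vertex. Hence all indices in $\mathcal J$ are at the gate, and all chosen vectors $x_u$ have the same part $x^z$ on this gadget.

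If $k>1$, that part is $e_1$ for a vector entering $u0$, and it is $-e_1$ for a vector entering $u1$. One child is therefore entered by no chosen $x_u$. The vectors chosen at higher nodes do not enter $u$, so they do not enter this child either. Thus level $k-1$ is good.

Now suppose that $i$ is not a gate. Then all indices in $\mathcal J$ have the same phase at level $k$. Assume that $k>1$ and $\operatorname{rank}_k(j)>b_kB^{k-1}$. Then $b_k<B$ and $\operatorname{rank}_{k-1}(j)\ge1$, so $j_{k-1}\ge1$. Admissibility and (3) give
$$\Gamma_k>r_k(i+1)-\varepsilon\ge r_{k-1}(0)-\varepsilon,\qquad \Gamma_{k-1}<r_{k-1}(0)-\delta_{k-1}+\varepsilon .$$
Hence $\Gamma_k-\Gamma_{k-1}\ge\delta_1/2$. Every chosen vector is within $\varepsilon$ of optimal, so none of them enters the node $u^*$ of Proposition 3. Level $k-1$ is good, and the claim is proved.

Apply the claim from level $d$ downward. Since $\operatorname{rank}_1(j)\le b_1+1$, the descent reaches a level $k_0$ with
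$$\operatorname{rank}_{k_0}(j)\le b_{k_0}B^{k_0-1}+1,$$
such that all levels $k\ge k_0$ are good and have a common phase on $\mathcal J$. If all of these phases were zero, then $j$ would have rank at most $1$, which is less than $t+1$.

Let $k\ge k_0$ be least with $b_k\ge1$. Then $\operatorname{rank}_k(j)\le b_kB^{k-1}+1$. All targets for $\ell(k,b_k-1)$ have $\ell_1$ norm less than one, so $\rho(k,b_k-1)$ opens that lock. Thus (5) holds with $b=b_k-1$, a contradiction. □

The neighborhood function can now be defined. For $w\in Q$, let $\nu(w)$ be the least $t$ with $F_t(w)=F(w)$, and let $\nu(w)=0$ outside $Q$. Every solution $(w,y)$ belongs to $P_{\nu(w)}$. Define
$$\eta(w,y)=\{\text{generators of the pieces of rank at most }\nu(w)+1\}.$$
By Proposition 7, $\eta$ has no L-locals for any linear objective.

Proposition 9 shows that queries of low rank can be answered without the keys of high rank.

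**PROPOSITION 9.** *The instance has separation and augmentation oracles with the following property. Given any $t\ge\nu(w)$, the answer to a query at $(w,y)$ can be computed from the locks and the keys used by pieces of rank at most $t+1$. The time is polynomial in $n$, $(J+1)^d$ and the length of the query.*

*Proof.* A linear function can be maximized over $P_{t'}$ in the stated time, for each $t'\le t+1$. If the coefficient of $y$ is not positive, only the floor needs to be examined. Otherwise, enumerate the pieces and treat each node separately, as follows.

For the choice $x_u\in C_u$, the gadgets are independent, and each has $4N^2$ domes. Maximizing over a dome amounts to maximizing $N$ concave quadratics, each over an arithmetic progression. For the other two choices of $x_u$, the domes are fixed, and linear maximization over $X_{u0}$ or $X_{u1}$ follows the recursive definition.

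By the equivalence of separation and optimization, separation over $Q$ takes polynomial time and requires no locks. This handles queries with $w\notin Q$, and queries below the floor are immediate. For $w\in Q$, the same equivalence solves the linear program
$$F_{t'}(w)=\min_{c,\zeta}\{\zeta-c\cdot w:\ \zeta\ge c\cdot w'+y'\text{ for all }(w',y')\in P_{t'}\}. \tag{6}$$
Since $F_t(w)=F(w)$, the number $\nu=\nu(w)$ is the least $t'$ with $F_{t'}(w)=F_t(w)$. From this point on, the computation is deterministic and refers only to $P_{\nu+1}$.

The augmentation oracle finds a best point of $\eta(w,y)$ and returns it if it is an improvement. This is correct because $\eta$ is exact.

The separation oracle finds an optimal vertex $(c,\zeta)$ of (6) with $t'=\nu+1$. The vertex has length polynomial in the instance size. The oracle confirms feasibility if $y\le F(w)$, and otherwise returns the inequality $c\cdot w'+y'\le\zeta$. This inequality is valid for $P_{\nu+1}$ and is tight at $(w,F(w))\in P_\nu$. By Proposition 7, it is valid for $P$. □

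Theorem 1 converts an algorithm that makes few oracle calls into a circuit for SIS. It requires no hardness assumption.

**THEOREM 1.** *Let $n$ be sufficiently large and $2\le d\le\log B$. Suppose that a randomized oracle circuit of size $Z$ makes at most $B^d/4$ calls to the oracles of Proposition 9, and solves each instance of Section 4 with probability at least $1/2$. Then a circuit of size $(ZnB^{d^2})^{O(1)}$ solves SIS with probability $B^{-O(d^2)}$.*

*Proof.* Choose the locks independently and uniformly among the fine locks. Let $w_1,w_2,\dots$ be the $w$-parts of the query points, and regard the output as one last query.

For the objective $y$, all $\Gamma_k$ are zero. By Proposition 5, every optimal piece has $j_d=J$, and hence rank $B^d$. An optimal solution therefore has $\nu(w)=B^d$, which exceeds $3(B^d/4+1)$. Consequently, in every successful run there is a first $i$ with $\nu(w_i)>3i$.

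Apply Proposition 8 with $t=3i$. The residual of $w_i$ on some gadget opens the lock of a label $\ell$ whose key is used by no piece of rank at most $3i-2$. Every earlier query has $\nu\le3i-3$. By Proposition 9, all earlier queries can be answered without the key of $\ell$.

There are at most $B^d$ choices for $i$, at most $(J+1)^d$ labels, and at most $2^d$ gadgets for each label. Some fixed choice of $i$, label and gadget therefore occurs with probability $B^{-O(d^2)}$. By averaging, fix the random bits of the algorithm and all locks other than that of $\ell$, preserving this probability. Store those locks and their keys in a circuit.

On input $G$, the circuit takes $G$ as the lock of $\ell$ and runs the algorithm. It answers each query $i'<i$ by Proposition 9 with $t=3i'$, and it outputs the residual of $w_i$ on the fixed gadget. It has the stated size, and it opens a random fine lock with probability $B^{-O(d^2)}$.

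By Proposition 1, the circuit opens a uniformly random lock with at least half of this probability. Proposition 2 completes the proof, since $q^{-n}$ is negligible compared with $B^{-O(d^2)}$. □

Theorem 2 is the main result.

**THEOREM 2.** *Consider linear optimization over the integer points of an integral polytope, given a starting solution, an augmentation oracle, and a separation oracle for integer points.*

*(a) If SIS is $n$-hard, then no algorithm solves this problem in time polynomial in the size $s$.*

*(b) If SIS is $2^{\log^3n}$-hard, then there is a constant $\kappa>0$ such that no algorithm solves it in time $s^{\kappa\log s}$.*

*Proof.* The instances of Section 4 have size $O(n^2)$, and $B=n^{\Omega(1)}$.

For (a), a polynomial time algorithm makes at most $B^d/4$ calls for some constant $d$. Theorem 1 then gives polynomial size circuits that solve SIS with inverse polynomial probability for all large $n$.

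For (b), take $d=\lfloor\log B\rfloor$, so that $B^d=2^{\Omega(\log^2n)}$ and $B^{d^2}=2^{O(\log^3n)}$. For sufficiently small $\kappa$, the time $s^{\kappa\log s}$ is at most $B^d/4$. Theorem 1 then contradicts the assumption. □

The same instances give a lower bound for convex objective functions.

**COROLLARY 1.** *Let $f$ be a polyhedral convex function on an integral polytope $Q$ that has a polynomial time separation routine. Suppose that one oracle returns the value and a subgradient of $f$ at any integer point of $Q$. Suppose that a second oracle, given such a point $w$ and any rational $c$, returns an integer point of $Q$ at which $f(w')-c\cdot w'$ is smaller, or confirms that none exists. Let $s$ include the number of bits in a bound on $|f|$. Under the respective assumptions of Theorem 2, its two lower bounds hold for minimizing $f$ over the integer points of $Q$ from a given starting point.*

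*Proof.* Take $f=-F$, with the coordinates rescaled as before. The program (6), with $t'=\nu(w)+1$, supplies the value and a subgradient. The second oracle returns the $w$-part of a generator in $\eta(w,F(w))$ that improves the objective with coefficients $(c,1)$, when there is one. This is correct because $\eta$ is exact. Both oracles have the property in Proposition 9, and every minimizer of $f$ has $\nu=B^d$. The proofs of Theorems 1 and 2 therefore apply unchanged. □

## 6. Conclusion and Future Directions

This paper examined whether an exact neighborhood function is enough to optimize a linear function over the integer points of a polytope. For 0–1 problems it is, even when nothing else is known about the feasible set. For general integer variables, assuming the hardness of SIS with subexponential modulus, it is not enough in the oracle model, even with separation at integer points. Under this assumption, the dependence on $U$ in the known scaling algorithms cannot be reduced to a polynomial in $\log U$ by any method that uses only these oracles.

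Three questions remain open.

(1) Does augmentation give polynomial time optimization when the constraints $Ax\le b$ are part of the input? The descriptions of the polytopes used here are longer than the lower bound, so Theorem 2 does not decide this. It does show that a positive answer must use the constraints for more than checking and separating integer points.

(2) Can the oracles be replaced by short programs that are safe to publish? This would give an explicit integer programming problem that is in PGS but is not polynomially solvable.

(3) Is $s^{\Theta(\log s)}$ the true complexity in this model, and can the lattice assumption be removed? The quasi-polynomial form of the bound arises because the dimension of the construction grows by a constant factor with each level.
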